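# Parallel Asynchronous Loop Methods for Network Flows: A Topological Characterization of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex network flow problems can be solved without synchronization when the unknowns are node prices. We determine when this is possible with loop flows as unknowns, as in the Hardy Cross method. Costs are real valued, differentiable and strictly convex. The loops are chosen independently of the costs, and each has its own processor. An update consists of $v$ Jacobi sweeps with a fixed damping factor in $(0,1)$, not of the form $2/k$ with $k$ an integer when $v$ is even. We prove that some choice of loops gives global, totally asynchronous convergence for all costs if and only if every biconnected component of the network can be drawn in the plane with one crosscap carrying at most $2v$ arcs. For $v=1$ this means at most one crossing. For arbitrary bounded delays, the condition is that every such component embeds in the projective plane. The threshold $2v$ also governs local convergence of the Newton method with $v$ inner iterations. These results follow from a necessary and sufficient condition for general separable programs with such costs.**

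***Keywords*-Network flow problems, asynchronous iterations, Newton method, Hardy Cross method, signed graphs, projective plane.**

## I. Introduction

Water, gas and communication networks give rise to convex flow problems, for which there are two classical choices of unknowns. Node prices give an unconstrained dual problem. Loop flows give an unconstrained primal problem, as in the method of Cross [4]. With loop flows, every iterate conserves flow at every node, however outdated the data used to compute it.

Bertsekas and El Baz [2] and El Baz [3] proved convergence of totally asynchronous relaxation and gradient methods in the prices. El Baz and Elkihel [1] studied asynchronous modified Newton methods in which the Newton system is solved approximately by $v$ inner iterations. These results hold on every network, and they rest on the sign pattern of the dual Hessian. Two questions follow. Which separable convex programs can be solved in this way, whatever their costs? Is the primal flow problem one of them?

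For one linear iteration with matrix $T$, Chazan and Miranker [5] showed that totally asynchronous convergence is equivalent to $\rho(|T|)<1$. For nonlinear problems, the standard sufficient conditions are contraction in a maximum norm [6], [7] and monotonicity [8]. Recent optimization results assume forms of diagonal dominance [10], [11]. Nonexpansive mappings with bounded delays are treated in [9]. Local convergence of the synchronous Hardy Cross method is analyzed in [13].

In this paper we answer both questions for real valued, differentiable, strictly convex costs and damped Jacobi sweeps, with one processor per unknown. The damping factor $\omega\in(0,1)$ is fixed, and $2/\omega$ is not an integer if $v$ is even. For general programs the answer is an explicit condition on a signed graph. For loop flows it depends on the *crosscap width* $w$ of the network, defined in Section II. The table shows when some loop system, chosen independently of the costs, gives convergence for all costs.

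| Biconnected components | Unbounded delays | All bounded delays |
|---|---|---|
| Each drawable with at most one crossing ($w\le2$) | every $v$ | every $v$ |
| Each projective planar, with $w>2$ | exactly when $v\ge w/2$ | every $v$ |
| Some not projective planar ($w=\infty$) | no $v$ | no $v$ |

Convergence on planar networks is to be expected from [2] and planar duality. Planarity is not the boundary, however: $K_5$ and $K_{3,3}$ belong to the first row. The inner iterations of [1] also take on a new role, since in the second row their number decides whether the method converges at all.

Several ingredients have precedents. The link between two nonzero entries per row and generalized diagonal dominance is due to Boman et al. [12]. Our convergence proof uses nested boxes as in [6], [8], and the double cover of a signed graph [18]. Its bounded delay part is a variant of [9]. Lemma 2 is a version for real bases of results of Mac Lane [14] and Slilaty [15], and it uses the gluing construction of Lefschetz [16]. To our knowledge, the characterizations in Theorems 3 and 6 are new.

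Section II gives the formulation and two invariants. Section III treats general separable programs. Section IV treats networks, including turbulent flow. Section V concludes.

## II. Background material

Let $\mathcal G$ be a connected directed graph with $n$ nodes, $m$ arcs and no self-loops. Given supplies $b_i$ with zero sum, the problem is

$$\min\sum_e c_e(f_e)\quad\text{subject to}\quad \sum_{e\text{ leaves }i}f_e-\sum_{e\text{ enters }i}f_e=b_i\ \text{ for all }i. \tag{1}$$

The circulations form a space of dimension $N=m-n+1$. A *loop system* is a real $m\times N$ matrix $B$ whose columns are a basis of this space. The columns need not be simple cycles. If $f^0$ is feasible, then (1) becomes

$$\min_{x\in R^N}F(x),\qquad F(x)=\sum_e c_e\big(f^0_e+(Bx)_e\big). \tag{2}$$

Until Section IV we study (2) for an arbitrary real matrix $B$, under the following standing assumptions.

- (a) The columns of $B$ are linearly independent.
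- (b) Each $c_e:R\to R$ is differentiable and strictly convex, and $F$ has a minimizer $x^*$.

The minimizer is unique. Translate it to $0$ and subtract from each cost its tangent at the optimum. This changes $F$ only by a constant. In proofs we therefore assume that $x^*=0$, $f^0=0$, and $c_e(0)=c_e'(0)=0$. Each $c_e$ then tends to infinity in both directions.

Let $R_i(x)$ be the value of $x_i$ that minimizes $F$ when the other variables are fixed. The mapping $R$ is continuous.

Suppose that every row of $B$ has at most two nonzero entries. Let $\Gamma$ be the multigraph whose vertices are the variables, with an edge $e=ij$ for each row having nonzero entries in columns $i$ and $j$. The *sign* of this edge is

$$s_e=-\operatorname{sign}(B_{ei}B_{ej}).$$

The sign $s(\pi)$ of a walk $\pi$ is the product of the signs of its edges. Two parallel edges form a cycle of length two.

Let $\hat B$ be obtained from $B$ by replacing each such pair of entries by $|B_{ei}|,-|B_{ej}|$. A connected component of $\Gamma$ is *tight* if $\hat Bu=0$ for a vector $u$ that is positive on the component and zero elsewhere. On a component that is not tight, $\hat B$ is injective. Indeed, by connectedness, a nonzero kernel vector would have a constant strict sign there.

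On a tight component no row has exactly one nonzero entry. Rescale the variables by $u$ and absorb row factors into the costs. All nonzero entries become $\pm1$, and

$$\frac{\partial F}{\partial x_i}=\sum_{e=ij}\varphi_{ie}(x_i-s_ex_j), \tag{3}$$

where each $\varphi_{ie}$ is continuous, strictly increasing and zero at zero. We always use this scaling. A tight component contains a negative cycle, since otherwise some vector with entries $\pm1$ on it would contradict (a).

*Definition 1:* If a row of $B$ has at least three nonzero entries, let $\gamma(B)=\infty$. Otherwise, take the length of a shortest negative cycle in each tight component, and let $\gamma(B)$ be the largest of these lengths. If there is no tight component, let $\gamma(B)=0$.

For the price formulation with the destination price fixed, $\gamma(B)=0$. The reason is that every component of $\Gamma$ meets a row with a single nonzero entry.

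For graphs on surfaces we refer to [17]. The projective plane is a sphere with one crosscap, that is, with a disc replaced by a Möbius band. Every embedding of a connected nonplanar graph in the projective plane has discs as faces. A cycle of the dual graph is *one-sided* if going around it reverses orientation.

*Definition 2:* Let $K$ be a biconnected component of $\mathcal G$. If $K$ is planar, let $w(K)=0$. Otherwise, let $w(K)$ be the least length of a one-sided dual cycle over all embeddings of $K$ in the projective plane, with $w(K)=\infty$ if there is no embedding. The *crosscap width* is $w(\mathcal G)=\max_K w(K)$.

A thin neighborhood of a one-sided dual cycle is a Möbius band whose complement is a disc. Thus $w(K)$ is the least number of arcs that must pass through the crosscap. A band carrying two arcs can be exchanged for a disc in which they cross, and conversely. Hence $w(K)\le2$ exactly when $K$ has a plane drawing with at most one crossing.

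## III. Asynchronous relaxation and Newton methods

### A. Iterative methods

A *sweep* is a continuous mapping $\Phi:R^N\to R^N$ with the following property.

- (c) $\Phi_i(x)$ depends only on the variables that share a row with $x_i$, including $x_i$. It equals $x_i$ if $R_i(x)=x_i$. Otherwise it lies strictly between $x_i$ and $R_i(x)$.

The basic example is damped relaxation,

$$\Phi(x)=x+\omega\,(R(x)-x),\qquad 0<\omega<1. \tag{4}$$

A modified Newton step is given in Section IV-C. An update with $v\ge1$ sweeps uses the mapping $G=\Phi^v$.

When the costs have continuous positive second derivatives, let $H$ be the Hessian of $F$ at $x$ and let $D$ be its diagonal. Applying $v$ damped Jacobi iterations to the Newton system gives the following damped form of the scheme in [1, Section III-A]:

$$G(x)=x-\omega\sum_{j=0}^{v-1}(I-\omega D^{-1}H)^jD^{-1}\nabla F(x). \tag{5}$$

For quadratic costs, both (5) and the $v$-th power of (4) are the linear mapping

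$$T=(I-\omega D^{-1}H)^v. \tag{6}$$

Processor $i$ updates at the times in a set $T^i$, according to

$$x_i(k+1)=G_i\big(x_1(\tau^i_1(k)),\dots,x_N(\tau^i_N(k))\big),\qquad k\in T^i. \tag{7}$$

At other times $x_i$ is unchanged. A *schedule* satisfies:

- (d) every $T^i$ is infinite;
- (e) $0\le\tau^i_j(k)\le k$, and $\tau^i_j(k)\to\infty$ along $T^i$.

A schedule is *ordered* if $\tau^i_i(k)=k$ and every $\tau^i_j$ is nondecreasing. It has *bounded delays* if $\tau^i_i(k)=k$ and, for some $P$, all delays are at most $P$ and each processor updates in every $P$ consecutive times. The method does not depend on $P$.

We call a number a *strict mean* of a finite family if it lies between the minimum and the maximum, and equals neither unless all members coincide.

*Lemma 1:* On a tight component, $(\Phi^v)_i(x)$ is a strict mean of the numbers $s(\pi)x_j$, where $\pi$ ranges over the walks of length at most $v$ starting at $i$, and $j$ is the end of $\pi$.

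*Proof:* By (3), $R_i(x)$ is a strict mean of the numbers $s_ex_j$ with $e=ij$. By (c), $\Phi_i(x)$ is a strict mean of $x_i$ and $R_i(x)$. A strict mean of strict means is a strict mean of all their arguments. Induction on $v$ gives the result. ■

### B. Global convergence

*Theorem 1:* Let (a)–(e) hold, let $G=\Phi^v$, and let $x(0)$ be arbitrary. Then $x(k)\to x^*$ in each of the following cases:

1. $\gamma(B)\le2v$;
2. $\gamma(B)<\infty$ and the schedule has bounded delays.

In case 1 with $v=1$, one may also allow $\Phi_i(x)=R_i(x)$ in (c).

*Proof:* The components of $\Gamma$ evolve independently, so we consider one of them. We use the following consequence of (d), (e) and continuity. If the iterates are bounded, each cluster value of $x_i(k)$ equals $G_i(y)$ for a vector $y$ whose entries $y_j$ are cluster values of $x_j(k)$.

*Components that are not tight.* Introduce two copies $l,u$ of the variables. Define $\hat F(l,u)$ by counting each cost twice. For a row with a single entry in column $i$, substitute $u_i$ and then $l_i$ for $x_i$. For an edge $e=ij$, substitute for $(x_i,x_j)$ the two pairs

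$$(u_i,u_j),\ (l_i,l_j)\quad\text{if }s_e=1,\qquad\qquad (u_i,l_j),\ (l_i,u_j)\quad\text{if }s_e=-1.$$

If the arguments of all the costs vanish, then $B(u+l)=0$ and $\hat B(u-l)=0$, so $u=l=0$. Hence $\hat F$ is strictly convex, tends to infinity at infinity, and has $0$ as its only stationary point.

Let $U_i(l,u)$ and $L_i(l,u)$ minimize $\hat F$ in the single variables $u_i$ and $l_i$, respectively. The contribution of $e=ij$ to $\partial F/\partial x_i$ decreases with $x_j$ if $s_e=1$ and increases with $x_j$ if $s_e=-1$. Consequently,

$$l\le x\le u\quad\Longrightarrow\quad L(l,u)\le R(x)\le U(l,u). \tag{8}$$

For the same reason, the mapping of boxes $[l,u]\mapsto[L,U]$ preserves inclusion.

Minimize $\hat F$ subject to $u_i\ge\|x(0)\|_\infty$ and $l_i\le-\|x(0)\|_\infty$ for all $i$. Call the resulting box $Q_0$. At this minimizer, $\partial\hat F/\partial u_i\ge0$ and $\partial\hat F/\partial l_i\le0$, so $U\le u$ and $L\ge l$. Iterating the box mapping therefore gives boxes $Q_0\supseteq Q_1\supseteq\cdots$, all containing $0$. Their endpoints converge to a stationary point of $\hat F$, so their intersection is $\{0\}$.

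By (8), $R(Q_r)\subseteq Q_{r+1}$. Thus $\Phi$ preserves every $Q_r$, and the iterates stay in $Q_0$.

Suppose that all cluster points lie in $Q_r$, and let $a=\limsup x_i(k)$. Then $a=G_i(y)$ with $y\in Q_r$ and $y_i\le a$. If $a$ exceeded the $i$-th upper endpoint of $Q_{r+1}$, the first sweep from $y$ would leave coordinate $i$ strictly below $a$, and the later sweeps would keep it there. This is a contradiction. The lower limit is handled in the same way. Hence all cluster points lie in $Q_{r+1}$, and induction proves convergence.

*Tight components, case 1.* By Lemma 1 the iterates are bounded. Put $a_i=\limsup|x_i(k)|$ and $a=\max_i a_i$, and suppose that $a>0$.

If $a_i=a$, then $|G_i(y)|=a$ for some $y$ with $|y_j|\le a_j$. Lemma 1 gives

$$s(\pi)y_j=G_i(y)\quad\text{for every walk }\pi\text{ from }i\text{ to }j\text{ of length at most }v. \tag{9}$$

Thus $a_j=a$ for all neighbors of $i$, and hence throughout the component. Now choose $i$ on a negative cycle of length at most $2v$. The cycle splits into two walks from $i$ of length at most $v$, with the same end and opposite signs. This contradicts (9).

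Suppose that $v=1$ and that $\Phi_i=R_i$ is allowed. Then $|\Phi_i(y)|=a$ still forces $R_i(y)=\Phi_i(y)$. This gives (9) for walks of length one, which suffices. The box argument is unchanged.

*Tight components, case 2.* Suppose again that $a>0$, and choose $i$ and times $k_r\to\infty$ with $|x_i(k_r)|\to a$. Shift time by $k_r$. Only finitely many patterns of updates and delays can occur at each time. A diagonal subsequence therefore converges to an execution on the times $k\le0$, with the same bound $P$, such that $\|x(k)\|_\infty\le a$ and $|x_i(0)|=a$.

In this execution, $|x_j(k)|=a$ implies $x_j(k-1)=x_j(k)$, by Lemma 1 and $\tau^j_j(k-1)=k-1$. So $x_j$ equals a constant $\xi_j$ at all earlier times. At each earlier update, processor $j$ must read the value $s_e\xi_j$ across every edge $e=jj'$. By connectedness, every variable is constant in the distant past, with $|\xi_j|=a$ and $\xi_{j'}=s_e\xi_j$ on all edges. This is impossible on a negative cycle. ■

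### C. Failure of convergence

For rows with three or more entries we use the following assumption.

- (f) If $v$ is even, then $2/\omega$ is not an integer.

We also consider a much larger class of scalar methods. A *local solver* for processor $i$ is any deterministic procedure for which $x_i$ tends to $R_i$ whenever the values read from the other processors stay fixed. It may use memory, momentum, varying steps and all the problem data.

*Theorem 2:* Let (a) hold.

1. If $\gamma(B)=\infty$ and (f) holds, there are quadratic costs for which iteration (6) is unbounded from some initial vector, under an ordered schedule with bounded delays.
2. If $2v<\gamma(B)<\infty$, then for *every* choice of costs satisfying (b) and every sweep, $G=\Phi^v$ fails to converge for some initial vector and ordered schedule.
3. If $\gamma(B)>2$, there are quadratic costs for which every choice of local solvers fails to converge for some initial vector and ordered schedule.

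*Proof:* 1. Suppose that a row has its nonzero entries in a set $S$ of $k\ge3$ columns. Rescale the variables so that these entries equal $1$. Give this row the cost $\lambda t^2/2$, and give the other rows the cost $t^2/2$.

As $\lambda\to\infty$, the matrix $D^{-1}H$ converges. In the limit, each row indexed by $S$ has entries $1$ on $S$ and $0$ elsewhere. The limit of (6) therefore acts on these variables by

$$x_i\mapsto x_i-\theta\sum_{j\in S}x_j,\qquad \theta=\frac{1-(1-k\omega)^v}{k}.$$

Let every processor perform $\ell$ updates with the other values frozen, then exchange all values, and repeat. The limiting matrix of one period is block triangular and has the eigenvalue

$$1-k\big(1-(1-\theta)^\ell\big).$$

If $k\omega>2$, its modulus exceeds $1$ for $\ell=1$. If $k\omega\le2$, then (f) gives $0<\theta\le2/k$, and the eigenvalue tends to $1-k\le-2$ as $\ell\to\infty$. Fix a suitable $\ell$. By continuity, the period matrix has spectral radius greater than $1$ for large finite $\lambda$.

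2. Take a tight component with no negative cycle of length at most $2v$. All walks of length at most $v$ from $i$ to $j$ then have the same sign $\sigma_{ij}$, and $\sigma_{ii}=1$. By Lemma 1, $G_i(x)$ is a strict mean of the numbers $\sigma_{ij}x_j$, for $j$ within distance $v$ of $i$.

Number the variables so that each $i\ge2$ is adjacent to an earlier one. Let $p(i)$ be the smallest index other than $i$ within distance $v$ of $i$. Then $p(1)=2$, and $p(i)<i$ for $i\ge2$. By changing the signs of variables $2,3,\dots$ in turn where necessary, we arrange that $\sigma_{i,p(i)}=-1$ for every $i$.

The schedule proceeds in rounds, and $X(t)$ denotes the vector at the end of round $t$. Start from $X(0)=(a_1,a_2,\dots)$, where $1=a_1\ge a_2\ge\cdots>0$ are chosen successively as follows.

Suppose that $x_i\in[0,1]$, $x_{p(i)}=a_{p(i)}$, and the other arguments of $G_i$ are zero. The strict mean property gives $G_i(x)<x_i$. By compactness and continuity, there is $\delta>0$ such that $G_i(x)\le x_i-\delta$ for all $x_i\in[0,1]$, provided the other arguments are small enough. Their indices exceed $p(i)$, so a small enough $a_{p(i)+1}$ ensures this.

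In round 1, every processor reads the other variables from $X(0)$ and updates until its own variable is negative. This takes finitely many updates. Let $\alpha>0$ be the least of the numbers $|X_i(0)|$ and $|X_i(1)|$. Put $\alpha_t=\alpha(1/2+2^{-t})$ for $t\ge1$.

In round $t\ge2$, processor $i$ reads $X_j(t-2)$ if $j\ne i$ and $\sigma_{ij}=1$. It reads $X_j(t-1)$ for all other $j\ne i$. By induction, each value $y_j$ that it reads from another processor within distance $v$ satisfies

$$(-1)^t\sigma_{ij}y_j\ge\alpha_{t-1}.$$

Hence $(-1)^tx_i$ increases strictly at each update while it is below $\alpha_{t-1}$. It reaches or passes $\alpha_t$ after finitely many updates. Otherwise it would converge to a fixed point below $\alpha_{t-1}$, which the strict mean property excludes. The processor then stops until the next round.

Processors in other components update once per round. The schedule is ordered, and $(-1)^tX_i(t)\ge\alpha/2$ for all $t$.

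3. If $\gamma(B)$ is finite, use the rounds of part 2 with $v=1$. For suitable $a_2,a_3,\dots$ we have $R_i<0$ in round 1. In round $t\ge2$ we have $(-1)^tR_i\ge\alpha_{t-1}$. Any local solver therefore completes every round.

If $\gamma(B)=\infty$, use the costs of part 1. For large $\lambda$, the matrix $R=I-D^{-1}H$ has a real eigenvalue $\mu<-1$. Let $z$ be a corresponding left eigenvector, and take $z^TX(0)\ne0$. In each round, freeze the values read and run the solvers until $X(t+1)$ is close enough to $RX(t)$ that

$$|z^TX(t+1)|\ge\tfrac12(1+|\mu|)\,|z^TX(t)|.$$

The iterates are unbounded. ■

*Remark 1:* In case 2, with quadratic costs, no approximate inverse Hessian of the same bandwidth does better. Let $T=I-AH$, where $A_{ij}=0$ unless $i$ and $j$ are within distance $v-1$. For fixed $i$, extend the vector $\sigma=(\sigma_{ij})_j$ by zero. Then $H\sigma$ vanishes within distance $v-1$ of $i$, so $(T\sigma)_i=1$. All row sums of $|T|$ on the component are thus at least $1$. Hence $\rho(|T|)\ge1$, and some schedule fails by [5].

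### D. Necessary and sufficient conditions

*Theorem 3:* Let (a) and (f) hold, with $0<\omega<1$.

1. The method with $v$ sweeps (4) converges for all costs satisfying (b), all initial vectors and all schedules if and only if $\gamma(B)\le2v$.
2. It does so for all schedules with bounded delays if and only if $\gamma(B)<\infty$.
3. The Newton method (5) converges locally under all schedules, for all costs satisfying (b) with continuous positive second derivatives, if and only if $\gamma(B)\le2v$.

*Proof:* Parts 1 and 2 follow from Theorems 1 and 2. Necessity in part 3 follows from Theorem 2 for quadratic costs, because the initial error of a linear iteration can be scaled down.

For sufficiency, note that $G'(x^*)$ is the matrix $T$ in (6), evaluated at $x^*$. Write $H=B^TWB$ with $W$ positive diagonal, and put

$$M=I-\omega D^{-1}\hat B^TW\hat B.$$

Then $M\ge0$ and $|T|\le M^v$. On a component that is not tight, $\hat B^TW\hat B$ is positive definite, so the Perron root of $M$ is less than $1$.

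On a tight component, $M$ is stochastic and irreducible with positive diagonal, and so is $M^v$. Each entry of $M^v$ is a sum of positive weights of walks of length at most $v$. The corresponding entry of $T$ is the same sum with the signs of the walks. Since $\gamma(B)\le2v$, both signs occur in some entry. Thus $|T|\ne M^v$, and the Perron–Frobenius theorem gives $\rho(|T|)<1$.

It follows that, near $x^*$, the mapping $G$ contracts the distance to $x^*$ in a weighted maximum norm. This implies convergence under every schedule [7]. ■

The condition $\gamma(B)<\infty$ says that $B^T$ is the incidence matrix of a network with gains of arbitrary sign. In this sense, part 2 is a converse to the theory of [1]–[3]. Among programs (2), only those with the structure of a dual network problem tolerate all bounded delays for all costs.

Variables may also be grouped into subvectors, as in [1]. In *group relaxation*, they are partitioned into groups, and a processor minimizes $F$ over its whole group at each update. A *piece* is a connected component of the subgraph of $\Gamma$ induced by a group.

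*Theorem 4:* Let (a) and (b) hold, with $\gamma(B)<\infty$. Suppose that every tight component has a negative cycle all of whose edges meet one piece. Then group relaxation converges from every initial vector under every schedule. If $\gamma(B)\le2$, this holds for every partition.

*Proof:* Let $y$ be the vector read, and let $z$ be obtained from it by minimizing over a piece $S$. Then $z$ depends continuously on $y$, and $z_i=R_i(z)$ for $i\in S$.

On a component that is not tight, let $y\in Q_r$. Brouwer's theorem applied to the coordinates in $S$, together with uniqueness of the minimizer, gives $z\in Q_r$. The updated coordinates therefore lie in the corresponding sides of $Q_{r+1}$, and the box argument applies.

On a tight component, suppose that $\max_{i\in S}|z_i|$ is positive and at least $\|y\|_\infty$. Starting at a maximizing index and using (3), we obtain $z_i=s_ez_j$ on every edge meeting $S$. In particular, $S$ is not the whole component, so it has an outside neighbor and the maximum equals $\|y\|_\infty$. This proves boundedness.

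With $a_i$ and $a$ as in Theorem 1, the same argument shows that the equality $a_i=a>0$ spreads to the piece of $i$ and to its neighbors. It therefore reaches the piece in the hypothesis, where the negative cycle gives a contradiction.

Finally, both edges of a cycle of length two meet the piece containing either of its vertices. ■

## IV. Loop methods for network flows

### A. Loop systems

We use Mac Lane's theorem [14]: a graph is planar if and only if its cycle space modulo two has a basis in which every arc occurs at most twice.

*Lemma 2:* Let $K$ be biconnected and nonplanar. Let $z_1,\dots,z_N$ be a real basis of its circulations, with each arc in at most two supports. Then each arc is in exactly two supports. Up to nonzero factors, the $z_i$ are the face boundaries of an embedding of $K$ in the projective plane.

*Proof:* Each $z_i$ is a linear combination of oriented simple cycles contained in its support. By multilinearity of the determinant, we can choose one such cycle $C_i$ for each $i$ so that the $C_i$ form a basis.

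Call two of these cycles adjacent if they share an arc. This adjacency graph is connected. Otherwise the arcs would split into two nonempty sets such that every circulation restricts to a circulation on each. That is impossible, since any two arcs of $K$ lie on a common simple cycle.

By Mac Lane's theorem, the $C_i$ are dependent modulo two. So a nonempty subfamily covers every arc zero times or twice. This subfamily is closed under adjacency, and hence it is the whole family. Every arc lies on some $C_i$, and therefore on exactly two. No $z_i$ can then have an arc outside $C_i$, so $z_i$ is a multiple of $C_i$.

Take a polygon for each $C_i$ and glue the polygons along corresponding arcs. The result is a connected closed surface. If $K$ has $n$ nodes and $m$ arcs, the surface has $m$ edges, $N=m-n+1$ faces and $n'\ge n$ vertices. Its Euler characteristic is $1+n'-n\ge1$.

If the surface were orientable, the suitably oriented $C_i$ would sum to zero. It is therefore nonorientable, and its characteristic is at most $1$. Thus $n'=n$, the surface is the projective plane, and its graph is $K$. ■

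*Theorem 5:* The minimum of $\gamma(B)$ over all loop systems of $\mathcal G$ equals $w(\mathcal G)$. When finite, it is attained by face boundaries.

*Proof:* Suppose first that $w(\mathcal G)<\infty$. The circulation space is the direct sum of those of the biconnected components, so we construct a basis for each component.

For a planar component, take its bounded faces. Their adjacency graph is connected, and an arc on the outer face gives a row with one entry. So this component of $\Gamma$ is not tight.

For a nonplanar component $K$, take an embedding that attains $w(K)$ and orient its faces arbitrarily. By Euler's formula, their number is the dimension of the circulation space. Their boundaries are independent over the reals because the surface is nonorientable. By Lemma 2, each arc lies on two distinct faces. The resulting component of $\Gamma$ is tight, and it is the dual graph.

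An edge of this dual graph is positive exactly when its two faces traverse the arc in opposite directions, that is, when their orientations agree across it. The negative cycles are thus the one-sided cycles. This loop system has $\gamma(B)=w(\mathcal G)$.

Conversely, let $B$ be any loop system with $\gamma(B)<\infty$, and let $K$ be a nonplanar biconnected component. The restrictions of the columns to $K$ span the circulations of $K$. Choose an index set $J$ for which they form a basis. By Lemma 2, after rescaling they are the faces of a projective embedding. They use each arc twice, so all other columns vanish on $K$.

Every circulation of $K$ is also a circulation of $\mathcal G$. Hence every $\xi\in R^J$ extends to a vector $x$ with

$$(Bx)_e=0\qquad\text{for all }e\notin K. \tag{10}$$

If $x_i\ne0$ and column $i$ meets a row $e\notin K$, then (10) shows that $e$ is an edge $ij$, with

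$$|B_{ei}x_i|=|B_{ej}x_j|,\qquad s_e=\operatorname{sign}(x_ix_j).$$

Take $\xi=(1,\dots,1)$. Then $x$ is nowhere zero on the component of $\Gamma$ containing $J$, and $u=|x|$ shows that this component is tight. Moreover, each of its cycles that uses only rows outside $K$ is positive.

Now take $\xi$ to be a unit vector. This shows that no path of rows outside $K$ joins two distinct elements of $J$. So no simple cycle of $\Gamma$ uses rows both inside and outside $K$.

The negative cycles of this component are therefore exactly the one-sided dual cycles of the embedding of $K$. It follows that $\gamma(B)\ge w(K)$. ■

### B. Characterization of networks

*Theorem 6:* Let $0<\omega<1$ and $v\ge1$ satisfy (f). The following statements are equivalent.

1. $w(\mathcal G)\le2v$.
2. For some loop system, the method with $v$ sweeps (4) converges for all costs satisfying (b), all initial vectors and all schedules.
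3. For some loop system, the Newton method (5) converges locally under all schedules, for all costs satisfying (b) with continuous positive second derivatives.

Statement 2, restricted to schedules with bounded delays, holds if and only if every biconnected component is projective planar. If some biconnected component has crossing number at least two, no loop system and no local solvers give convergence for all quadratic costs, initial vectors and ordered schedules.

*Proof:* Combine Theorem 5 with Theorem 3 and part 3 of Theorem 2. ■

### C. Problems

Draw $K_{3,3}$ as the hexagon $123456$ with its three long diagonals. The four loops

$$123456,\qquad 1254,\qquad 2365,\qquad 3416$$

form a basis that uses every arc twice. The first two loops agree in direction on arc $12$ and disagree on arc $45$. They thus give a negative cycle of length two, and one sweep suffices. This pair of arcs plays the part that the fixed destination price plays in the dual problem.

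The Petersen graph has crossing number two. It has a projective embedding with dual $K_6$, whose nonfacial triangles are one-sided. Its width is therefore three, so two sweeps are necessary and sufficient. The graph $K_7$ is not projective planar, so no number of sweeps suffices.

A biconnected component of width $w$ can be drawn with at most $w(w-1)/2$ crossings. Projective planar graphs have unbounded crossing number [19]. Hence no single $v$ serves all of them under unbounded delays.

Consider finally turbulent flow in pipes, where

$$c_e'(f)=r_e|f|^{\beta-1}f,\qquad r_e>0,\quad 1<\beta\le2.$$

Use the face loops $C_i$ of Theorem 5. With $f=f^0+Bx$, put

$$g_i=\frac{\partial F}{\partial x_i},\qquad H_{ii}=\beta\sum_{e\in C_i}r_e|f_e|^{\beta-1},\qquad \bar r_i=\sum_{e\in C_i}r_e.$$

The Hardy Cross correction is $-g_i/H_{ii}$. Following the diagonal modification in [1], we replace it by

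$$d_i=-\frac{g_i}{H_{ii}+\Delta_i},\qquad \Delta_i=\bar r_i^{\,1/\beta}|g_i|^{1-1/\beta}, \tag{11}$$

with $d_i=0$ when $g_i=0$.

*Theorem 7:* If every biconnected component can be drawn with at most one crossing, the iteration $x_i\mapsto x_i+d_i$ converges from every initial vector under every schedule. On any network of finite width, $\Phi_i=x_i+\omega d_i$ with $0<\omega<1$ is a sweep, so Theorem 1 applies to it.

*Proof:* We have $|d_i|\le(|g_i|/\bar r_i)^{1/\beta}$. Thus $d_i$ is continuous, and $\bar r_i|d_i|^{\beta-1}\le\Delta_i$. Since $|f+t|^{\beta-1}\le|f|^{\beta-1}+|t|^{\beta-1}$, the step $d_i$ changes $g_i$ by at most

$$H_{ii}|d_i|+\bar r_i|d_i|^\beta\le(H_{ii}+\Delta_i)|d_i|=|g_i|.$$

So the step moves toward $R_i(x)$ without passing it, and it is nonzero unless $g_i=0$. Theorems 1 and 5 give the result. ■

## V. Conclusions

We have characterized the separable programs for which damped asynchronous relaxation converges for all real valued, differentiable, strictly convex costs. The same condition governs local convergence of the Newton method with inner Jacobi iterations. For loop flows, the least number of sweeps that works under unbounded delays is $\max\{1,\lceil w/2\rceil\}$, where $w$ is the crosscap width. One sweep suffices up to one crossing per biconnected component. Beyond the projective plane, and under assumption (f), every loop system fails for some costs even with bounded delays.

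The negative results concern loops chosen independently of the costs, whose variables can be delayed separately. They do not cover methods that exchange auxiliary data such as prices or time stamps. For groups of loops, Theorem 4 gives only a sufficient condition. It remains open which networks admit convergent groups of bounded size.
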